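# A SHORT PROOF OF THE ORACLE PROPERTIES OF TWO-STAGE ADAPTIVE LASSO IN GAUSSIAN LINEAR MIXED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pan (2016) selects a linear mixed model in two stages, applying the adaptive LASSO to the restricted profile log-likelihood and then to the profile log-likelihood. The main result is that both stages have the oracle properties. We give a short proof. A single first-order inequality yields the existence of a local maximizer, its root-$n$ rate and its exact zeros, and the normal limit then follows by solving a linear equation.

We work in Pan's setting: Gaussian clusters, fixed dimension, positive definite limiting information, a root-$n$ consistent pilot estimator, and tuning parameters with $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. The likelihood expansions are proved from these assumptions.

Two points in the original statements need correction, and we prove that both corrections are necessary. Root-$n$ consistency requires $\lambda_n=O_p(\sqrt n)$ rather than $\lambda_n=O_p(n)$. Exact zeros for the covariances of absent random effects require the row and column deletion that Pan's algorithm performs.

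## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

Choosing a linear mixed model means deciding which covariates enter the mean and which have coefficients that vary between clusters. Penalized likelihood makes both decisions while estimating the parameters. Bondell *et al.* (2010) and Ibrahim *et al.* (2011) penalized the two kinds of effects jointly, and Lin *et al.* (2013) treated them in two stages. Pan (2016), published in article form as Pan and Shang (2018), gave a two-stage method in which the error variance is profiled out.

Such methods are usually justified by the oracle properties of Fan and Li (2001). Null parameters should be estimated as exactly zero with probability tending to one, and the others should have the limit law they would have if the true model were known. Pan argues separately for consistency, sparsity and normality in each stage. These six arguments can be replaced by one.

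### 1.2 Objectives

The first objective is to give that argument, which is Lemma 1 below. It uses one-sided derivatives in a single coordinate and the Cauchy–Schwarz inequality.

The second objective is to make the proof complete. The profile log-likelihoods are not sums of independent terms, and the second stage uses an estimated covariance matrix. The dissertation appeals to the central limit theorem and the law of large numbers without giving details. We obtain the necessary expansions from a geometric series, with no bound on the covariates or the cluster sizes beyond what the information assumption implies.

The third objective is to state the results correctly. Our Theorems 1–4 are numbered as in Pan (2016), where Theorems 2 and 4 form the main result.

- Theorem 4, on fixed effects, is proved as stated there.
- Theorem 2, on random effects, is proved over the full stated range of tuning parameters, for the procedure that includes Pan's deletion rule. Read literally as a statement about a maximizer before deletion, its sparsity claim holds for the variances and is false for the covariances.
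- Theorems 1 and 3 are false under the printed condition $\lambda_n=O_p(n)$. We prove them under the sharp condition $\lambda_n=O_p(\sqrt n)$, which covers their use in the main result.

### 1.3 Outline

Chapter 2 fixes the model and reviews earlier proofs. Chapter 3 defines the two stages, proves the theorems and justifies the corrections. Chapter 4 concludes. Appendix A contains an estimate that is needed only for unbounded designs.

## CHAPTER 2 ORACLE PROPERTIES IN LINEAR MIXED MODELS

### 2.1 Model Setting and Notations

We observe the first $n$ of a sequence of independent clusters,

$$y_i\sim N\big(X_i\beta_0,\ \sigma^2V_i(\theta_0)\big),\qquad V_i(\theta)=I_{n_i}+Z_iDZ_i^T .$$

The designs are nonrandom, $\beta_0\in\mathbb R^p$, and $\theta$ lists the distinct entries of the symmetric $q\times q$ matrix $D$. The dimensions $p$ and $q$ are fixed. The diagonal of $D$ is $d=(d_1,\dots,d_q)$, and the true matrix $D_0$ is positive semidefinite.

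Let $y$ and $X$ be the stacked responses and designs, and let $V(\theta)$ be block diagonal with blocks $V_i(\theta)$. Put $V_0=V(\theta_0)$, $N=\sum_{i\le n}n_i$ and $m=N-p$. As in Pan's proofs, $\theta_0$ may be perturbed in every direction, so $\theta$ ranges over the open set on which $V(\theta)$ is positive definite.

With $\tilde\beta(\theta)=(X^TV^{-1}X)^{-1}X^TV^{-1}y$, the restricted profile log-likelihood is

$$p_R(\theta)=-\tfrac12\log|X^TV^{-1}X|-\tfrac12\log|V|-\tfrac m2\log\big[(y-X\tilde\beta)^TV^{-1}(y-X\tilde\beta)\big].$$

Given $\hat V=V(\hat\theta)$, the profile log-likelihood for the fixed effects is

$$p_F(\beta)=-\tfrac N2\log\big[(y-X\beta)^T\hat V^{-1}(y-X\beta)\big].$$

Pan assumes that the Fisher information per cluster is finite and positive definite. We use this assumption throughout, in the following form.

**Assumption 1.** The limits

$$I_R=\lim n^{-1}\operatorname{Var}\nabla p_R(\theta_0),\qquad I_F=\lim\,(n\sigma^2)^{-1}X^TV_0^{-1}X$$

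exist and are finite and positive definite.

Call the $j$th random effect *present* if $d_{j0}>0$ and *absent* otherwise. Write $\theta=(\theta_1,\theta_2)$, where $\theta_1$ consists of the $q_1(q_1+1)/2$ variances and covariances of the $q_1$ present effects. This is the block used in Pan's proof of normality, and $\theta_{20}=0$. Similarly, write $\beta=(\beta_1,\beta_2)$, where $\beta_{10}$ contains the nonzero coefficients. The leading blocks $I_{R,11}$ and $I_{F,11}$ are the information matrices knowing that $\theta_{20}=0$ and $\beta_{20}=0$, respectively.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. A *root-$n$ local maximizer* is an estimator that has error $O_p(n^{-1/2})$ and is a local maximizer with probability tending to one. Limits of random weights and tuning parameters are in probability.

### 2.2 Existing Proofs

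Three methods of proof are in common use.

Fan and Li (2001) first compare the criterion on a small sphere with its value at the center. They next determine the sign of its derivative on both sides of zero, and finally expand the score equation of the true model. Pan (2016) follows this method.

Zou (2006) finds the limit of the rescaled criterion, which takes infinite values. The limit law comes from the epi-convergence results of Geyer (1994) and Knight and Fu (2000). Exact zeros require a further argument from the optimality conditions.

The witness method (Wainwright, 2009) solves the problem on the true model and verifies that this solution also solves the full problem. Other solutions must then be excluded. Gauss and Nagler (2024) give a general version for estimating equations.

Lemma 1 needs no comparison on a sphere, no theorem on convergence of maximizers, and no witness or uniqueness argument. Its individual ingredients are known. Loh and Wainwright (2015) bound the error of a stationary point by testing the first-order condition in the direction of the truth. The closest argument is that of Amann and Schneider (2018) for least squares. They sum coordinatewise inequalities centered at the least squares estimator, and they prove the pointwise rate and sparsity by separate arguments. Slowly growing neighborhoods appear in Gauss and Nagler (2024). The saving here comes from maximizing over a slowly growing *cube* centered at the truth. Each coordinate can then be moved toward the truth separately, even at the boundary, so the same inequality gives existence, rate and sparsity.

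For general asymptotic theory of the restricted likelihood, see Jiang (1996). Ekvall and Bottai (2025) control mixed model scores by comparing operator and Frobenius norms, as we do in Lemma 2.

## CHAPTER 3 ADAPTIVE LASSO VIA PROFILE LOG-LIKELIHOOD

### 3.1 Selection of Random Effects

Let $\tilde d$ be any root-$n$ consistent estimator of $d_0$. The first stage maximizes

$$Q_R(\theta)=p_R(\theta)-\lambda_{1n}\sum_{j=1}^q |d_j|/|\tilde d_j| .$$

An infinite weight holds its coordinate at zero, with the convention $\infty\cdot0=0$.

Only variances are penalized. Covariances are removed by the *deletion rule*: when a variance is estimated as zero, its row and column of $D$ are fixed at zero and $Q_R$ is maximized over the remaining entries. This rule is described in Section 4.1 of Pan (2016) and implemented in the function `panran.sel` in its appendix. Like Pan's theorems, ours concern exact local maximizers rather than numerical iterates.

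### 3.2 Selection of Fixed Effects

Given the first-stage estimate $\hat\theta$, put $\tilde\beta=\tilde\beta(\hat\theta)$. The second stage maximizes

$$Q_F(\beta)=p_F(\beta)-\lambda_{2n}\sum_{j=1}^p|\beta_j|/|\tilde\beta_j| .$$

### 3.3 Theoretical Properties

#### 3.3.1 The Main Argument

Let $L_n$ be a random, continuously differentiable function near $\phi_0\in\mathbb R^r$, with rescaled score $g(u)=n^{-1/2}\nabla L_n(\phi_0+u/\sqrt n)$. We will show that both log-likelihoods satisfy

$$g(u)=\xi-Ju+o_p(1)\ \text{ uniformly on bounded sets},\qquad \xi=\xi_n\xrightarrow{d}N(0,J), \tag{3.1}$$

with $J$ positive definite.

**Lemma 1.** *Assume (3.1), and let $Q(\phi)=L_n(\phi)-\sqrt n\sum_j\alpha_j|\phi_j|$ with random $\alpha_j\in[0,\infty]$. Let $S$ be a set of coordinates outside which $\phi_0$ vanishes.*

1. *If $\alpha_S=O_p(1)$, then $Q$ has a root-$n$ local maximizer.*
2. *If $\alpha_S\to0$ and $\alpha_j\to\infty$ for $j\notin S$, then every root-$n$ local maximizer satisfies*

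$$P(\hat\phi_{S^c}=0)\to1,\qquad \sqrt n(\hat\phi_S-\phi_{0S})=J_{SS}^{-1}\xi_S+o_p(1)\xrightarrow{d}N(0,J_{SS}^{-1}).$$

*Proof of Lemma 1:*

The expansion (3.1) is uniform on every fixed cube, hence on $U_n=[-M_n,M_n]^r$ if $M_n\to\infty$ slowly enough. Write $\hat\phi=\phi_0+u/\sqrt n$. For part 1, choose $u$ to maximize $Q$ over the compact set $U_n$. For part 2, take the given maximizer, for which $u\in U_n$ with probability tending to one.

Moving $u_j$ slightly toward zero stays in $U_n$, so it cannot increase $Q$. This move lowers the penalty at rate $\alpha_j$ if $j\notin S$, and raises it at rate at most $\alpha_j$ if $j\in S$. Therefore

$$u_jg_j(u)\ \ge\ \begin{cases}\ \ \alpha_j|u_j|,& j\notin S,\\ -\alpha_j|u_j|,& j\in S.\end{cases} \tag{3.2}$$

(1). Sum (3.2) over $j$ and insert (3.1) to get

$$u^TJu\le\big(\|\xi\|+\|\alpha_S\|+o_p(1)\big)\|u\|.$$

Thus $u=O_p(1)$. With probability tending to one, $u$ is therefore interior to $U_n$, and $\hat\phi$ is a local maximizer.

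(2). By (3.1), $g(u)=O_p(1)$. Since $\alpha_j\to\infty$ for $j\notin S$, (3.2) forces $u_{S^c}=0$ with probability tending to one. At a local maximizer $|g_j(u)|\le\alpha_j$, so $g_S(u)=o_p(1)$. The rows of (3.1) in $S$ now read $J_{SS}u_S=\xi_S+o_p(1)$. ∎

It remains to verify (3.1). Standardize the model by setting

$$\eta=\frac{V_0^{-1/2}(y-X\beta_0)}{\sigma},\qquad \bar X=\frac{V_0^{-1/2}X}{\sigma\sqrt n},\qquad G_l=\frac{1}{\sqrt n}V_0^{-1/2}\frac{\partial V}{\partial\theta_l}V_0^{-1/2}.$$

Then $\eta\sim N(0,I_N)$ and $\bar X^T\bar X\to I_F$. Since $V$ is affine in $\theta$,

$$V_0^{-1/2}V(\theta_0+u/\sqrt n)V_0^{-1/2}=I+G(u),\qquad G(u)=\sum_lu_lG_l .$$

We will use the fact that

$$\delta_n:=\max_l\|G_l\|\to0. \tag{3.3}$$

This is immediate when the norms $\|Z_i\|$ are bounded, because $\delta_n\le n^{-1/2}\max_{i\le n}\|Z_i\|^2$. Appendix A derives it from Assumption 1 in general.

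#### 3.3.2 Random Effects

**Lemma 2.** *Under Assumption 1, $p_R$ satisfies (3.1) with $J=I_R$.*

*Proof of Lemma 2:*

We use the error contrast form of the restricted likelihood (Harville, 1974). If $A$ is $N\times m$ of rank $m$ and $A^TX=0$, then, with a constant not depending on $V$,

$$\log|V|+\log|X^TV^{-1}X|=\log|A^TVA|+\text{const},$$

$$(y-X\tilde\beta)^TV^{-1}(y-X\tilde\beta)=y^TA(A^TVA)^{-1}A^Ty.$$

Take $A=V_0^{-1/2}K$, where the columns of $K$ form an orthonormal basis of $\ker\bar X^T$. Then $e=K^T\eta\sim N(0,I_m)$, and up to a constant

$$p_R(\theta_0+u/\sqrt n)=\ell\big(I+K^TG(u)K\big),\qquad \ell(W)=-\tfrac12\log|W|-\tfrac m2\log(e^TW^{-1}e).$$

Write $K^TG_lK=t_lI+C_l$ with $\operatorname{tr}C_l=0$, so that $|t_l|\le\delta_n$ and $\|C_l\|\le2\delta_n$. Put $C(u)=\sum_lu_lC_l$ and $f(u)=\ell(I+C(u))$. Since $\ell$ is unchanged by positive scaling of $W$, the log-likelihood equals $f\big(u/(1+t^Tu)\big)$. The inner map tends to the identity, together with its derivative, uniformly on bounded sets. It is therefore enough to prove (3.1) for $\nabla f$, which is given by

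$$2\,\partial_jf(u)=\frac{e^TW^{-1}C_jW^{-1}e}{e^TW^{-1}e/m}-\operatorname{tr}(W^{-1}C_j),\qquad W=I+C(u). \tag{3.4}$$

At $u=0$ this gives $n^{-1/2}\partial_jp_R(\theta_0)=\frac m2\,e^TC_je/e^Te$. The length and direction of $e$ are independent, $E\|e\|^4=m(m+2)$, and $E[(e^TC_je)(e^TC_le)]=2\operatorname{tr}(C_jC_l)$. These scores thus have mean zero and covariances $\frac{m}{2(m+2)}\operatorname{tr}(C_jC_l)$, so Assumption 1 gives

$$\tfrac12\operatorname{tr}(C_jC_l)\to(I_R)_{jl}. \tag{3.5}$$

In particular, $\kappa=\max_l\big(\|C_l\|_{\rm F}^2+\|C_le\|^2\big)=O_p(1)$.

Let $\|u\|_1\le M$. The denominator in (3.4) is $1+o_p(1)$ uniformly, because $\|W-I\|\le2M\delta_n$. In the numerator and the trace, expand $W^{-1}$ as a geometric series. A product $P$ of $h\ge3$ matrices $C_l$ satisfies

$$|e^TPe|+|\operatorname{tr}P|\le\kappa(2\delta_n)^{h-2},$$

and the coefficients of these products have absolute sum at most $hM^{h-1}$. Hence all terms with $h\ge3$ together contribute $o_p(1)$.

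For $h=2$, the variable $e^TC_jC_le$ has mean $\operatorname{tr}(C_jC_l)$ and variance at most $2\|C_jC_l\|_{\rm F}^2\to0$. By (3.5), the numerator is $e^TC_je-4(I_Ru)_j+o_p(1)$ and the trace is $-2(I_Ru)_j+o_p(1)$. Since $e^TC_je=O_p(1)$, we obtain, uniformly,

$$\nabla f(u)=\xi-I_Ru+o_p(1),\qquad \xi_j=\tfrac12e^TC_je .$$

Finally, fix $c\ne0$ and let $\mu_i$ be the eigenvalues of $C(c)$. Then $c^T\xi=\frac12\sum_i\mu_i(z_i^2-1)$ with independent standard normal $z_i$. Here $\max_i|\mu_i|\to0$ and $\frac12\sum_i\mu_i^2\to c^TI_Rc$. Lyapunov's theorem and the Cramér–Wold device give $\xi\xrightarrow{d}N(0,I_R)$. ∎

**Theorem 1.** *(Consistency for random effects). Under Assumption 1, if $\tilde d$ is root-$n$ consistent and $\lambda_{1n}=O_p(\sqrt n)$, then $Q_R$ has a root-$n$ local maximizer.*

*Proof of Theorem 1:*

In Lemma 1, the coefficient is $\alpha_j=\lambda_{1n}/(\sqrt n|\tilde d_j|)$ for the variance $d_j$ and zero for each covariance. Let $S$ contain every coordinate except the variances of absent effects. Then $\alpha_S=O_p(\lambda_{1n}/\sqrt n)$, and part 1 applies by Lemma 2. ∎

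**Theorem 2.** *(Oracle properties for random effects). Under Assumption 1, let $\tilde d$ be root-$n$ consistent, $\lambda_{1n}\to\infty$ and $\lambda_{1n}/\sqrt n\to0$. For any root-$n$ local maximizer of $Q_R$, with probability tending to one the zero variances are exactly those of the absent effects. After the deletion rule is applied, the reduced criterion has a root-$n$ local maximizer, and every such maximizer $\hat\theta$ satisfies*

1. *Sparsity: $P(\hat\theta_2=0)\to1$.*
2. *Asymptotic normality: $\sqrt n(\hat\theta_1-\theta_{10})\xrightarrow{d}N(0,I_{R,11}^{-1})$.*

*Proof of Theorem 2:*

Keep $S$ as above, so that $\alpha_S\to0$. For an absent effect $\sqrt n\,\tilde d_j=O_p(1)$, so $\alpha_j\to\infty$. With probability tending to one, Lemma 1 sets these variances to zero, while consistency keeps the others positive.

On that event, deletion sets $\theta_2=0$ and leaves the criterion $Q_R(\theta_1,0)$. Its likelihood part satisfies (3.1) with $J=I_{R,11}$. Lemma 1, with $S$ now containing all coordinates of $\theta_1$, gives existence and the normal limit. By consistency, the probability of any further deletion tends to zero. ∎

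**Remark 1.** If the block of $D_0$ for the present effects is positive definite, then the final estimate of $D$ is positive semidefinite with probability tending to one.

#### 3.3.3 Fixed Effects

**Lemma 3.** *Under Assumption 1, if $\hat\theta$ is root-$n$ consistent, then $p_F$ satisfies (3.1) with $J=I_F$, and $\tilde\beta$ is root-$n$ consistent.*

*Proof of Lemma 3:*

Put $\hat v=\sqrt n(\hat\theta-\theta_0)$ and $B=(I+G(\hat v))^{-1}$. Differentiation gives

$$g(u)=\frac{\bar X^TB\eta-\bar X^TB\bar Xu}{(\eta-\bar Xu)^TB(\eta-\bar Xu)/N}.$$

By (3.3), $\|B-I\|=o_p(1)$. So the denominator is $1+o_p(1)$ uniformly on bounded sets, and $\bar X^TB\bar X=I_F+o_p(1)$.

A product $P$ of $h$ matrices $G_l$ is nonrandom, so $E\|\bar X^TP\eta\|\le\|\bar X\|_{\rm F}\,\delta_n^h$. For each $M$, the geometric series then gives

$$E\sup_{\|v\|_1\le M}\big\|\bar X^T\big[(I+G(v))^{-1}-I\big]\eta\big\|\le\|\bar X\|_{\rm F}\sum_{h\ge1}(M\delta_n)^h\to0 .$$

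Since $\hat v=O_p(1)$, it follows that $\bar X^TB\eta=\xi+o_p(1)$, where $\xi=\bar X^T\eta\sim N(0,\bar X^T\bar X)$. This proves (3.1). Also, $\sqrt n(\tilde\beta-\beta_0)=(\bar X^TB\bar X)^{-1}\bar X^TB\eta=O_p(1)$. ∎

**Theorem 3.** *(Consistency for fixed effects). Under Assumption 1, if $\hat\theta$ is root-$n$ consistent and $\lambda_{2n}=O_p(\sqrt n)$, then $Q_F$ has a root-$n$ local maximizer.*

*Proof of Theorem 3:*

Take $\alpha_j=\lambda_{2n}/(\sqrt n|\tilde\beta_j|)$ and $S=\{j:\beta_{j0}\ne0\}$. By Lemma 3, $\alpha_S=O_p(\lambda_{2n}/\sqrt n)$, and part 1 of Lemma 1 applies. ∎

**Theorem 4.** *(Oracle properties for fixed effects). Under Assumption 1, let $\hat\theta$ be root-$n$ consistent, $\lambda_{2n}\to\infty$ and $\lambda_{2n}/\sqrt n\to0$. Every root-$n$ local maximizer $\hat\beta$ of $Q_F$ satisfies*

1. *Sparsity: $P(\hat\beta_2=0)\to1$.*
2. *Asymptotic normality: $\sqrt n(\hat\beta_1-\beta_{10})\xrightarrow{d}N(0,I_{F,11}^{-1})$.*

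*Proof of Theorem 4:*

Now $\alpha_S\to0$. For $j\notin S$ we have $\sqrt n\,\tilde\beta_j=O_p(1)$, so $\alpha_j\to\infty$. Apply part 2 of Lemma 1. ∎

**Remark 2.** Theorem 2 supplies the estimator $\hat\theta$ required in Theorem 4. Under their hypotheses, the two stages together select the true random and fixed effects with probability tending to one.

### 3.4 Necessity of the Two Corrections

The following result is not used in the proofs above. It shows that the departures from the printed statements cannot be avoided.

**Proposition 1.** *Let Assumption 1 hold, and let $\tilde d$ and the covariance estimate used in $p_F$ be root-$n$ consistent.*

1. *If some random effect is present and $Q_R$ has a root-$n$ local maximizer, then $\lambda_{1n}=O_p(\sqrt n)$. The same holds for $Q_F$ and $\lambda_{2n}$ if $\beta_0\ne0$.*
2. *Suppose that $1\le q_1<q$, the block of $D_0$ for the present effects is positive definite, all weights are finite, and $\lambda_{1n}/\sqrt n\to0$. Then no root-$n$ local maximizer of the unreduced criterion $Q_R$ satisfies $P(\hat\theta_2=0)\to1$. This remains true if $D$ is constrained to be positive semidefinite.*

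*Proof of Proposition 1:*

(1). Take a penalized coordinate whose true value is nonzero. With probability tending to one its estimate is nonzero, so stationarity gives $\alpha_j=|g_j(u)|=O_p(1)$. Multiplying by the absolute value of the pilot estimate gives $\lambda_n/\sqrt n=O_p(1)$.

(2). Suppose that such a maximizer exists. With probability tending to one, its block for the present effects is positive definite, so $\hat\theta_1$ locally maximizes $Q_R(\cdot,0)$. Lemma 1 and (3.1) show that the rescaled score in the $\theta_2$ directions is

$$\xi_2-I_{R,21}I_{R,11}^{-1}\xi_1+o_p(1).$$

Its limit is normal, with covariance a Schur complement of $I_R$, and is therefore nondegenerate. Number the effects so that the first is present and the last is absent. Then $\partial p_R/\partial D_{1q}\ne0$ at $\hat\theta$ with probability tending to one.

Now set $D_{1q}=D_{q1}=\epsilon$ and $D_{qq}=c\epsilon^2$, where $c$ is the first diagonal entry of the inverse of the estimated block. The matrix stays positive semidefinite, because the Schur complement of that block is zero. The penalty changes by $O(\epsilon^2)$, whereas $p_R$ changes at first order. A small $\epsilon$ of the right sign increases $Q_R$, which is a contradiction. ∎

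**Remark 3.** Both phenomena have precedents. For the first, in linear regression, see Pötscher and Schneider (2009) and Amann and Schneider (2018). For the second, Yoshida and Yoshida (2022, Example 2.6 and Section 4.4) showed that the same curvature of the semidefinite cone can prevent selection consistency of a bridge penalty on the diagonal.

## CHAPTER 4 CONCLUDING REMARKS AND FUTURE RESEARCH

### 4.1 Concluding Remarks

In both stages the penalty is handled by Lemma 1, whose core is inequality (3.2). The mixed model enters only through the score expansion (3.1). The lemma allows unpenalized coordinates, and this separates the two mechanisms of the first stage: the penalty finds the zero variances, and the deletion rule removes the corresponding covariances.

### 4.2 Future Research

The theorems permit data-dependent tuning parameters that obey the stated rates in probability. We have not shown that a particular selector, such as BIC, obeys them, or that the Newton–Raphson iteration reaches a root-$n$ local maximizer. An extension to non-Gaussian data would require new versions of Lemmas 2 and 3, generally with a sandwich covariance in the first stage.

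## APPENDIX A UNBOUNDED DESIGNS

We show that Assumption 1 implies (3.3). The reason is that when the average information converges, the $n$th cluster adds only $o(n)$ to the total. We may use (3.5), whose derivation did not involve (3.3).

Fix a random effect $j$. Let $\zeta_i$ be the $j$th column of $V_i(\theta_0)^{-1/2}Z_i$, extended by zeros outside cluster $i$, and put $a_i=\|\zeta_i\|^2$. It suffices to prove that $a_n=o(\sqrt n)$ for each $j$. Indeed, this gives $\max_{i\le n}a_i=o(\sqrt n)$, and each block of $\sqrt n\,G_l$ is a sum of at most two outer products of such columns.

For the coordinate $\theta_l=d_j$, put

$$\Gamma_n=\sqrt n\,G_l=\sum_{i\le n}\zeta_i\zeta_i^T,\qquad \tau_n=\sqrt n\,t_l,\qquad s_n=n\|C_l\|_{\rm F}^2=\min_\tau\|K^T\Gamma_nK-\tau I\|_{\rm F}^2 .$$

The minimum is attained at $\tau_n$, and $0\le\tau_n\le(n-p)^{-1}\sum_{i\le n}a_i$. By (3.5), $s_n/n$ converges, so $s_n-s_{n-1}=o(n)$.

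Let $\mathcal K_n=\ker\bar X^T$ for the first $n$ clusters, and let $x$ be the orthogonal projection of $\zeta_n$ onto $\mathcal K_n$. For $H_n=X^TV_0^{-1}X$, Assumption 1 gives $\|H_n^{-1}\|=O(1/n)$ and $\|H_n-H_{n-1}\|=o(n)$. Hence

$$\|x\|^2\ge\big(1-\|H_n^{-1}\|\,\|H_n-H_{n-1}\|\big)a_n=(1-o(1))\,a_n .$$

Extension by zeros embeds $\mathcal K_{n-1}$ in $\mathcal K_n$. This subspace is orthogonal to $x$, and the quadratic forms $\Gamma_{n-1}$ and $\Gamma_n$ agree on it. If $x\ne0$, compute $s_n$ in an orthonormal basis containing $\omega=x/\|x\|$ and a basis of $\mathcal K_{n-1}$. This gives

$$s_n\ge s_{n-1}+(\omega^T\Gamma_n\omega-\tau_n)^2,\qquad\text{where}\quad \omega^T\Gamma_n\omega\ge(\omega^T\zeta_n)^2=\|x\|^2 .$$

Thus $\|x\|^2\le\tau_n+o(\sqrt n)$, which also holds when $x=0$.

Combine these bounds, move the term $a_n/(n-p)$ to the left, and write $b_n=a_n/\sqrt n$. The result is

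$$b_n\le(1+o(1))\,n^{-3/2}\sum_{i<n}\sqrt i\,b_i+o(1).$$

Since $n^{-3/2}\sum_{i<n}\sqrt i\to\frac23$, we have $b_n\le\frac34\max_{i<n}b_i+1$ for large $n$, so $(b_n)$ is bounded. Taking upper limits gives $\limsup b_n\le\frac23\limsup b_n$, and therefore $b_n\to0$. ∎
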